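# The Cost of Differential Privacy When Noise Hides Deviations in Monotone Linear-Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise that hides an agent's state from a coordinator also hides whether the agent follows the coordinator's advice. We study this effect in linear-quadratic Gaussian games with stable dynamics and strongly monotone costs, in which agents apply their own controls and learn only from a cloud's messages. Consider any cloud and any mechanism that is $(\epsilon,\delta)$-differentially private in closed loop, with $\epsilon$ small and $\delta\le\epsilon^2$. We prove that up to horizon $c\,\epsilon^{-2}\log(1/\epsilon)$, every Nash equilibrium with bounded controls is close to the open-loop Nash equilibrium. This determines each agent's cost of privacy, which contains a new term that can reverse its sign. We then prove that this horizon is sharp up to a constant factor. Under explicit nondegeneracy conditions, beyond horizon $C\epsilon^{-2}\log(1/\epsilon)$, local $(\epsilon,0)$-private mechanisms support an exact equilibrium that improves on every agent's open-loop cost by a constant per stage. For the Gaussian mechanism with noise level $\sigma$, the corresponding horizon is of order $\sigma^2\log\sigma$.

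## I. Introduction

Differential privacy lets agents share sensitive trajectories with an untrusted cloud for filtering and control [2], [3]. Chiu and Hale [1] recently extended this architecture to linear-quadratic Gaussian (LQG) games. Their cloud filters the privatized outputs and computes a feedback Nash equilibrium (FBNE) [4]. They derive each agent's *cost of privacy*, the change in its steady-state cost caused by the noise, and show that it can be negative.

The filter in [1] takes the applied controls as known. A self-interested agent, however, operates its own actuators, and the cloud can detect a deviation only through the privatized outputs. We therefore ask: *which outcomes can a private cloud persuade agents to play, and what does privacy cost once this is taken into account?*

Noisy monitoring is known to weaken incentives. Bagwell [5] showed that it destroys a first mover's commitment power in pure strategies, although mixed strategies can restore that power [6]; see also [7]. For discounted repeated games with $\epsilon$-private signals, Pai, Roth and Ullman [8] proved that play is nearly myopic when the effective horizon is $o(1/\epsilon)$. Sugaya and Wolitzky [9] gave a tight bound in terms of $\chi^2$-divergence, which corresponds to an effective horizon of order $\epsilon^{-2}$. Neither bound concerns games with a hidden state or a final stage. Babichenko [10] characterizes linear equilibria of LQG games in which agents manipulate one another's forecasts, for a given Gaussian signal structure.

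We allow arbitrary mechanisms, arbitrary clouds, and nonlinear, randomized strategies. For stable, strongly monotone games, we obtain three results.

1. Up to a horizon of order $\epsilon^{-2}\log(1/\epsilon)$, with $\delta\le\epsilon^2$, every equilibrium with bounded controls is close to the *open-loop* Nash equilibrium (Thm. 1). For a deterministic plant and sufficiently strong Gaussian noise, the two coincide at every horizon.
2. In this range, the cost of privacy is asymptotically the same for all mechanisms and all such equilibria. It equals the large-noise limit of the formula in [1] plus a term that does not depend on any noise (Cor. 1).
3. Under nondegeneracy conditions, a horizon larger by a constant factor allows a private cloud to enforce cooperation in exact equilibrium (Thm. 2). The logarithm is therefore a feature of the problem.

The third result builds on the observation that small terminal rewards can be amplified in smooth repeated games with observed actions [11], [12]. Here actions are hidden, and no outside reward or commitment by the agents is available. The terminal stake is instead the cost of reacting to one privatized bit. To avoid paying for privacy at each round of amplification we use a geometric stopping time, a device also used in private selection [13].

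### A. Notation

We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the $\ell_2$ norm of a sequence or the norm of an operator, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For scalars $\gamma_t$, the sequence $\gamma d$ has entries $\gamma_td_t$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change between lines. They depend only on the game and on the parameters $b,U$ below, and never on $T,\epsilon,\delta,\sigma$.

## II. Preliminaries

### A. Dynamic LQG Games with Hidden Controls

There are $N$ agents, with joint state $x_t=(x_t^1,\dots,x_t^N)$ and joint control $u_t=(u_t^1,\dots,u_t^N)$. For $t=0,\dots,T-1$, the dynamics and stage costs are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c^i_t=(x_{t+1}-\bar x)^\top Q^i(x_{t+1}-\bar x)+u_t^\top R^iu_t .$$
Here $B=[B^1\cdots B^N]$, and the matrices $Q^i$ and $R^i=\mathrm{diag}\{R^{i1},\dots,R^{iN}\}$ are symmetric. The variables $x_0\sim\mathcal N(0,X_0)$ and $w_t\sim\mathcal N(0,\Sigma_w)$ are independent. We study state privacy, so the reference $\bar x$ is public.

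A *mechanism* draws each output $y_t$ from a distribution determined by $(x_{0:t},y_{0:t-1})$. A *cloud* is a fixed rule that sends each agent a message at time $t$, as a randomized function of $y_{0:t}$. For example, it may broadcast $y_t$ or recommend controls.

As in [1], agents have no other observations. A *strategy* is a randomized map from an agent's messages to controls in a convex set $\mathcal U^i$. This set is either the whole space or a saturation set containing a unit neighborhood of the open-loop controls $u_t^{\star i}$ defined below.

**Definition 1.** Given a mechanism and a cloud, an *equilibrium* is a strategy profile in which no agent can lower its expected total cost by changing its strategy. It is *$U$-bounded* if $|u_t|\le U$ at every time and after every history.

If the sets $\mathcal U^i$ are compact, every equilibrium is $U$-bounded for a fixed $U$. We collect the random seeds of the cloud and the agents in $\varrho$, so that $u_t=u_t(y_{0:t},\varrho)$.

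### B. The Open-Loop Equilibrium

Write $x=Gu+\xi$, where $(Gu)_t=\sum_{s<t}A^{t-1-s}Bu_s$ and $\xi$ is the uncontrolled state. Let $J^i(u)$ be the expected total cost of a deterministic sequence $u$. Up to a mean-zero function of $\xi$ alone, Agent $i$'s realized total cost is
$$J^i(u)+\langle u,K^i\xi\rangle,\qquad (K^i\xi)_t=2\sum_{s=t+1}^TB^\top (A^\top)^{s-1-t}Q^i\xi_s. \tag{1}$$
Let $M^i=\nabla^2J^i$, and form $M$ by taking each Agent $i$'s rows from $M^i$. We assume a horizon-uniform version of Rosen's condition [14].

**Assumption 1.** The matrix $A$ is Schur stable, and there is $\alpha>0$ such that $\langle d,Md\rangle\ge\alpha\|d\|^2$ for all $T$ and $d$.

For stable $A$ and $R^{ii}\succ0$, this holds if all agents share a matrix $Q\succeq0$. It also holds if $B$ is small, as in both games simulated in [1].

Under Assumption 1, the equations $\nabla_{u^i}J^i(u)=0$ have a unique solution $u^\star$, the *open-loop Nash equilibrium*. Its steady-state counterpart uses the costs
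$$\bar J^i(\nu)=(\Gamma\nu-\bar x)^\top Q^i(\Gamma\nu-\bar x)+\nu^\top R^i\nu,\qquad \Gamma=(I-A)^{-1}B.$$
Define $\bar M^i$, $\bar M$ and the equilibrium $\bar u$ from these costs in the same way, and set $\bar g^i=\nabla\bar J^i(\bar u)$. Fix $\rho\in(0,1)$ with $\|A^j\|\le C\rho^j$.

**Lemma 1.** Under Assumption 1, $\bar u$ is well defined, and there is $\beta_0>0$ with $\rho e^{\beta_0}<1$ such that the following hold.

(a) If $\gamma_t>0$ and $|\log(\gamma_{t+1}/\gamma_t)|\le\beta_0$, then $\langle\gamma^2d,Md\rangle\ge\frac\alpha2\|\gamma d\|^2$.

(b) Let $f$ be a random sequence on a finite filtered probability space. There is a unique adapted $r$ with $\mathbb E\langle h,Mr\rangle=\mathbb E\langle h,f\rangle$ for all adapted $h$. It satisfies $\|r_t\|_2\le C\sum_se^{-\beta_0|t-s|}\|f_s\|_2$.

(c) For each interval $I=[p,q)\subseteq[0,T)$ and each vector $\nu$,
$$|(M^i(\nu1_I))_t-\bar M^i\nu1_I(t)|\le C|\nu|(\rho^{|t-p|}+\rho^{|t-q|}).$$

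(d) $\sum_t\big(|u_t^\star-\bar u|+|\nabla_{u_t}J^i(u^\star)-\bar g^i|\big)\le C$.

*Proof:* See App. A. ∎

### C. Background on Differential Privacy

In closed loop, the state depends on earlier outputs. We therefore use the adjacency relation of [1] with adaptively generated inputs, in the spirit of [15]. A *causal input* is a sequence of maps $x_t=x_t(y_{0:t-1})$.

**Definition 2.** Fix $b>0$. A mechanism is *$(\epsilon,\delta)$-private* if, whenever two causal inputs satisfy $\sup_y\|x(y)-x'(y)\|\le b$, their output laws satisfy $\mathbb P'(S)\le e^\epsilon\mathbb P(S)+\delta$ for every event $S$.

Separate $(\epsilon,\delta)$-private mechanisms run by the $N$ agents are jointly $(N\epsilon,Ne^{N\epsilon}\delta)$-private, as one sees by switching one agent's input at a time.

The *Gaussian mechanism* is $y_t=x_t+v_t$, with independent $v_t\sim\mathcal N(0,\sigma^2I)$. Its usual calibration remains valid for causal inputs [16]. The outputs $C^ix_t^i+v_t^i$ of [1] can be simulated from it when their noise levels are at least $\|C^i\|\sigma$, so Thm. 1 covers them too.

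## III. Differentially Private Equilibria with Hidden Controls

**Theorem 1.** Suppose Assumption 1 holds, and fix $b,U>0$. The following statements hold for every cloud and every horizon $T$.

(a) Under any $(\epsilon,\delta)$-private mechanism with $0<\epsilon\le1$, every $U$-bounded equilibrium satisfies
$$\tfrac1T\,\mathbb E\|u-u^\star\|^2\le C\,(\epsilon^2+\delta/\epsilon)\,e^{C\epsilon^2T}.$$

(b) Under the Gaussian mechanism with $\sigma\ge1$, every equilibrium with $\max_t\mathbb E\big[|u_t|^41\{|u_t|>U\}\big]\le\sigma^{-2}$ satisfies
$$\tfrac1T\,\mathbb E\|u-u^\star\|^2\le C\sigma^{-2}e^{CT/\sigma^2}.$$

(c) Under the Gaussian mechanism with $\sigma\ge C$, if $X_0=\Sigma_w=0$, every $U$-bounded equilibrium has $u=u^\star$ almost surely.

The proof lets each agent move toward $u^\star$ by a fraction that grows exponentially in time. The size of this deviation is random. The first lemma bounds its effect in terms of its realized size.

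**Lemma 2.** Consider an $(\epsilon,\delta)$-private mechanism with $\epsilon\le1$. Let $\mathbb E,\mathbb E'$ denote expectations under causal inputs $x$ and $x+\Delta$, where $\sup_y\|\Delta(y)\|\le b/\epsilon$. For every bounded function $f$ of $y_{0:s}$,
$$|\mathbb E'f-\mathbb Ef|\le C\epsilon\,\mathbb E\big[|f|(1+\|\Delta_{0:s}\|)\big]+C(\delta/\epsilon)\sup|f|.$$

*Proof:* See App. B. ∎

The second lemma shows that the agents learn little about the disturbance.

**Lemma 3.** Under Assumption 1, fix such a mechanism, a cloud and a strategy profile. If $Z=\langle\theta,\xi\rangle$ with $\|\theta\|\le1$, and $g=g(y,\varrho)$ is bounded, then
$$|\mathbb E[gZ]|\le C(\epsilon\,\mathbb E|g|+\delta\sup|g|),\qquad \mathbb E|gZ|\le C(\mathbb E|g|+\delta\sup|g|).$$

*Proof:* See App. C. ∎

*Proof of Thm. 1:* See App. D. ∎

For fixed $T$, the filter-based strategies of [1, Prop. 2] produce Gaussian controls with the non-private FBNE mean and variance $O(\sigma^{-2})$. If that mean differs from $u^\star$, part (b) shows that for large $\sigma$ some agent profits by secretly departing from them.

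## IV. Cost of Privacy

### A. Cost of Privacy Below the Critical Horizon

As in [1], the benchmark is a stationary FBNE of the non-private, unconstrained game, which we take to be given and stabilizing. Let $\bar u_{\rm fb}$ be its mean steady-state control and $Z^i$ its cost-to-go matrices. Agent $i$'s benchmark cost per stage is then $\bar J^i(\bar u_{\rm fb})+\mathrm{tr}(Z^i\Sigma_w)$.

The *cost of privacy* $\Delta J^i$ of an equilibrium is Agent $i$'s expected cost per stage minus this benchmark. With $X=AXA^\top+\Sigma_w$, define
$$\Delta J^i_{\rm ol}=\mathrm{tr}(Q^iX-Z^i\Sigma_w)+\big[\bar J^i(\bar u)-\bar J^i(\bar u_{\rm fb})\big]. \tag{2}$$

**Corollary 1.** Under Assumption 1, there is $c>0$ such that, if $\delta\le\epsilon^2$ and $T\le c\,\epsilon^{-2}\log(1/\epsilon)$, every equilibrium in Thm. 1(a) satisfies
$$|\Delta J^i-\Delta J^i_{\rm ol}|\le C(\epsilon^{1/4}+1/T)\quad\text{for all } i.$$
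The same holds for the equilibria in Thm. 1(b), with $\epsilon$ replaced by $1/\sigma$.

*Proof:* For small $c$, Thm. 1 gives $\mathbb E\|u-u^\star\|^2\le CT\epsilon^{1/2}$. By (1) and Cauchy–Schwarz, the expected total cost is $J^i(u^\star)+O(T\epsilon^{1/4})$. Lemma 1(d) and stability give $J^i(u^\star)=T(\bar J^i(\bar u)+\mathrm{tr}(Q^iX))+O(1)$. ∎

The trace in (2) is the large-noise limit of the output-privacy cost in [1, Thm. 1]. The bracket arises because agents can no longer influence one another through the state. It is quadratic in $\bar x$ and does not depend on $\Sigma_w$.

### B. When Can a Private Cloud Enforce Cooperation?

Let $H$ be the vertical stack of the matrices $B^{i\top}Q^i$, and set
$$\Phi=\mathrm{diag}\{R^{11},\dots,R^{NN}\}+HB,\qquad L=-\Phi^{-1}HA,\qquad \Psi^i=L^\top(R^i+B^\top Q^iB)L.$$
The last diagonal block of $M$ is $2\Phi$, so $\Phi$ is invertible. The matrix $L$ is the FBNE gain at the last stage.

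**Assumption 2.** (i) $B$ has full column rank and $\Sigma_w\succ0$. (ii) There is a vector $\nu$ with $\langle\bar g^i,\nu\rangle<0$ for all $i$. (iii) $\Psi^i\ne0$ for all $i$.

Condition (ii) says that all agents can gain from cooperation to first order. For two agents, it means that each one's control has a first-order effect on the other's cost at $\bar u$. If $Q^i\succeq0$ and $R^i\succ0$, condition (iii) reduces to $L\neq0$.

**Theorem 2.** Under Assumptions 1 and 2, there are $\epsilon_0,c,C>0$ with the following property. For all $\epsilon\le\epsilon_0$ and $T\ge C\epsilon^{-2}\log(1/\epsilon)$, there exist

- local mechanisms, each reading one agent's state, that are jointly $(\epsilon,0)$-private, and
- a cloud and an equilibrium with $|u_t-u_t^\star|\le1$ after every history,

such that every agent's expected total cost is at most $J^i(u^\star)-2cT$. In particular,
$$\Delta J^i\le\Delta J^i_{\rm ol}-c\quad\text{for all } i.$$
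The same equilibrium can be implemented by a cloud that receives the Gaussian mechanism with any $\sigma\le1/\epsilon$.

By Thm. 1(c), some randomness in the plant is necessary for the last statement. We first describe the mechanism and then prove Thm. 2 from two lemmas.

**Outcomes.** Partition $[0,T-1)$ into consecutive blocks $I_\ell=[t_\ell,t_{\ell+1})$, $\ell=1,\dots,k$. Set $I_{k+1}=\{T-2\}$ and $t_{k+2}=T-1$. Each local mechanism releases one outcome from $\Omega=\{1,\dots,k,+,-\}$. Outcome $\ell$ means "stop" and is announced at time $t_{\ell+1}$. If no stop occurs, a sign is announced at time $T-1$.

We regard both signs as larger than $k$. A sequence $d(\omega)$ is *adapted* if $d_t$ depends only on what has been announced by time $t$.

**Tests.** Fix an adapted $u=u^\star+d$ and vectors $\lambda_1,\dots,\lambda_{k+1}$. Define
$$\psi_\ell(x)=\sum_{t\in I_\ell}\lambda_\ell^\top(x_{t+1}-Ax_t)=\sum_{j=1}^N\psi_\ell^j(x),\qquad \kappa_\ell=|\lambda_\ell|\sqrt{|I_\ell|},$$
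where $\psi^j_\ell$ collects the terms involving Agent $j$'s state. Each $\psi_\ell^j$ is a linear functional of norm at most $C\kappa_\ell$. Set $\phi_0^j=0$ and
$$\phi_\ell^j(x)=\frac{\sin\big(8N\psi_\ell^j(x-Gu(+))\big)}{8\,\mathbb E\cos\big(8N\psi^j_\ell(\xi)\big)}. \tag{3}$$
Agent $j$'s mechanism uses the probabilities
$$p^j_\ell=4^{-\ell}(3+4\phi^j_{\ell-1}-\phi^j_\ell),\qquad p^j_\pm=\tfrac12\,4^{-k}(1+\phi^j_k\pm\phi^j_{k+1}). \tag{4}$$
These sum to one. Each depends only on states up to its announcement time, so the outcome can be sampled causally. The probability of continuing past block $\ell$ is $4^{-\ell}(1+\phi_\ell^j)$. It does not involve the earlier tests, so privacy loss does not accumulate over blocks.

**Privacy.** We require $\kappa_\ell\le\kappa:=c_0\epsilon$ for all $\ell$. For small $c_0$, the expected cosine in (3) is at least $1/2$, so $|\phi_\ell^j|\le1/4$. Hence $p_\omega^j\ge\bar p_\omega/2$, where $\bar p_\ell=3\cdot4^{-\ell}$ and $\bar p_\pm=4^{-k}/2$. It follows that $\log p_\omega^j$ is $C\kappa$-Lipschitz in $x$. Under a causal input, the probability of the $N$ outcomes is a product of $N$ such factors. For small $c_0$, the mechanisms are therefore jointly $(\epsilon,0)$-private.

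**Cloud.** The cloud secretly picks one agent uniformly at random and broadcasts only that agent's announcements. The agents are to play $u(\omega)$. The probabilities $p_\omega$ of the broadcast outcome are given by (4) with $\phi_\ell=\frac1N\sum_j\phi^j_\ell$.

For a function $F$ on $\Omega$, define
$$D_\ell F=F(\ell+1)-F(\ell)\ \ (\ell<k),\qquad D_kF=\tfrac{F(+)+F(-)}2-F(k),\qquad D_{k+1}F=\tfrac{F(+)-F(-)}2 .$$
Let $q_\ell=4^{-\min\{\ell,k\}}$, and let $\bar{\mathbb E}$ denote expectation under $\bar p$. Then (4) gives
$$\sum_\omega p_\omega F(\omega)=\bar{\mathbb E}F+\sum_{\ell=1}^{k+1}q_\ell\,\phi_\ell\,D_\ell F. \tag{5}$$
Let $\Omega_\ell$ be the set of outcomes appearing in $D_\ell$. These outcomes are indistinguishable before time $t_{\ell+1}$, and each has $\bar p_\omega\ge q_\ell/2$. Finally, set
$$\zeta_\ell=\mathbb E[\xi\,\psi_\ell(\xi)],\qquad n_\ell=\max_{t,\omega}|d_t(\omega)|+\max_{\omega\in\Omega_\ell}\|d_{t_{\ell+1}:T-1}(\omega)\|.$$

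The first lemma gives sufficient conditions for $u$ to be an equilibrium. They involve Agent $i$'s *stake* $s_\ell^i=D_\ell J^i(u)$ in test $\ell$.

**Lemma 4.** Under Assumption 1, there is $c_1>0$ with the following property. Suppose that, for every $i$ and every adapted $h$ supported on Agent $i$'s coordinates,
$$\bar{\mathbb E}\langle h,Md\rangle+\sum_{\ell=1}^{k+1}q_\ell\Big[s_\ell^i\sum_{t\in I_\ell}\lambda_\ell^\top Bh_t(+)+\langle D_\ell h,K^i\zeta_\ell\rangle\Big]=0. \tag{6}$$
Suppose also that, for all $i$ and $\ell$,
$$\kappa_\ell\le\kappa,\qquad \kappa_\ell^2|s_\ell^i|+\kappa_\ell(n_\ell+1)\le c_1. \tag{7}$$
Then $u$ is an equilibrium, and Agent $i$'s expected cost is $J^i(u(1))+\sum_{\ell\le k}q_\ell s^i_\ell+O(1)$.

*Proof:* See App. E. ∎

The second lemma meets these conditions with stakes that double from each block to the preceding one. They grow from order $\epsilon^2$ to order $T$, and each doubling uses at least order $\epsilon^{-2}$ stages. This accounts for the horizon in Thm. 2.

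**Lemma 5.** Under Assumptions 1 and 2, if $\epsilon\le\epsilon_0$ and $T\ge C\epsilon^{-2}\log(1/\epsilon)$, there are blocks, vectors $\lambda_\ell$ and an adapted $d$ with $|d_t|\le1$ that satisfy (6), (7) and
$$J^i(u(1))+\sum_{\ell\le k}q_\ell s^i_\ell\le J^i(u^\star)-cT\quad\text{for all }i.$$

*Proof:* See App. F. ∎

*Proof of Thm. 2:* Lemmas 4 and 5 give the equilibrium and its cost, after reducing $c$. The bound on $\Delta J^i$ follows from the expansion of $J^i(u^\star)$ in the proof of Cor. 1.

Under the Gaussian mechanism, the cloud runs the tests itself. In (3), it replaces $x$ by $y=x+v$ and $\xi$ by $\xi+v$. Since $\kappa\sigma\le c_0$, the expected cosine is still at least $1/2$ for small $c_0$. Averaging the new function over $v$ recovers (3), and (4) is affine in these functions. The joint law of $(\xi,\omega)$ is therefore unchanged under every strategy profile. ∎

## V. Numerical Example

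The following example is computed in closed form. Two agents with scalar states want $x^1+x^2$ to be near $10$, and each pays for its own effort. With $\mathbf 1=(1,1)^\top$, take
$$A=\tfrac12I,\quad B=\Sigma_w=I,\quad Q^1=Q^2=\tfrac{29}{64}\mathbf 1\mathbf 1^\top,\quad R^{ii}=1,\quad R^{12}=R^{21}=0,\quad \bar x=5\cdot\mathbf 1 .$$
Assumption 1 holds with $\alpha=2$, and Assumption 2 holds with $\nu=\mathbf 1$.

The stationary Riccati equations are solved by $Z^i=\frac12\mathbf 1\mathbf 1^\top$, with gain $-\frac18\mathbf 1\mathbf 1^\top$. If $\bar\Sigma$ denotes the filtering error covariance, the formula of [1] gives the cost of privacy $\frac5{64}\mathbf 1^\top\bar\Sigma\mathbf 1$. This is positive at every noise level and tends to $5/24\approx0.208$.

A permanent unit increase in one agent's control raises $x^1+x^2$ by $2$ in open loop. Under the FBNE it raises the sum by only $8/5$, because the other agent responds by working less. The first-order conditions give $\bar u^i=290/148$ and $\bar u^i_{\rm fb}=290/156$. Hence
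$$\Delta J^i_{\rm ol}=\frac5{24}+100\Big(\frac{1305}{148^2}-\frac{1566}{156^2}\Big)\approx-0.269 .$$
Hidden controls thus reverse the sign of the cost of privacy. For small $\epsilon$ and large $T$ in the range of Cor. 1, both agents gain from privacy in every bounded equilibrium, whatever the mechanism. In the range of Thm. 2, a suitable cloud increases both gains by a further constant.

## VI. Conclusion and Future Work

In stable, strongly monotone LQG games with hidden, bounded controls, strong privacy forces nearly open-loop play up to a horizon of order $\epsilon^{-2}\log(1/\epsilon)$. Under Assumption 2, cooperation becomes enforceable at a horizon of the same order. We have not identified the leading constant or the full set of equilibrium costs beyond this horizon. Other open cases include unstable plants, heavy-tailed controls, and agents that also act on direct observations of their own states.

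## Appendix

### A. Proof of Lemma 1

The $(t,s)$ block of $M^i$ is
$$2R^i1\{t=s\}+2\sum_{j=\max\{t,s\}}^{T-1}B^\top(A^\top)^{j-t}Q^iA^{j-s}B, \tag{8}$$
and its norm is at most $C\rho^{|t-s|}$. Parts (a) and (b) use the exponential conjugation argument of Combes and Thomas [17].

(a) The blocks of $\gamma M\gamma^{-1}-M$ have norm at most $C\rho^{|t-s|}(e^{\beta_0|t-s|}-1)$. By the Schur test, this matrix has norm at most $\alpha/2$ for small $\beta_0$. Now use $\langle\gamma^2d,Md\rangle=\langle\gamma d,(\gamma M\gamma^{-1})\gamma d\rangle$.

(b) The bilinear form is coercive on adapted sequences, which gives existence and uniqueness. By linearity, assume that $f$ is supported at one time $s$. Take $\gamma_t=e^{\beta_0|t-s|}$ and $h=\gamma^2r$. Part (a) gives $\frac\alpha2\mathbb E\|\gamma r\|^2\le\|r_s\|_2\|f_s\|_2$. Hence $\gamma_t\|r_t\|_2\le\frac2\alpha\|f_s\|_2$ for all $t$.

(c) Extending the sum in (8) to infinity changes the block by $O(\rho^{2T-t-s})$. Summed over $s\in I$, this error is $O(\rho^{|t-q|})$. The extended blocks depend only on $t-s$, decay like $\rho^{|t-s|}$, and sum over all lags to $\bar M^i$. This proves (c). Taking $I=[0,T)$ and $T\to\infty$ gives $\nu^\top\bar M\nu\ge\alpha|\nu|^2$, so $\bar u$ is well defined.

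(d) Direct summation gives $\nabla_{u_t}J^i(0)=\nabla\bar J^i(0)+O(\rho^{T-t})$. By (c), the gradient at the constant sequence $\bar u$ is $\bar g^i+O(\rho^t+\rho^{T-t})$. Agent $i$'s component of $\bar g^i$ vanishes, so $\sum_t|(M(u^\star-\bar u))_t|\le C$. Part (b), on a one-point space, gives $\sum_t|u^\star_t-\bar u|\le C$. The gradient bound then follows from (8). ∎

### B. Proof of Lemma 2

Suppose two causal inputs are within distance $mb$, for a positive integer $m$. Interpolating in $m$ steps gives $\mathbb E'g\le e^{m\epsilon}(\mathbb Eg+m\delta\sup g)$ for $g\ge0$, and likewise with the inputs exchanged. Splitting a bounded $g$ into positive and negative parts yields
$$|\mathbb E'g-\mathbb Eg|\le me^{m\epsilon}\big(\epsilon\,\mathbb E|g|+2\delta\sup|g|\big). \tag{9}$$

Let $\bar\jmath$ be the least integer with $2^{\bar\jmath}\ge1/\epsilon$. For $0\le j\le\bar\jmath$, define $\Delta^j$ by following $\Delta$ until its cumulative norm reaches $2^jb$, shortening that step, and setting later entries to zero. Then $x+\Delta^j$ is a causal input. Let $\mathbb E_j$ be the corresponding expectation, so that $\mathbb E_{\bar\jmath}=\mathbb E'$, and put $\mathbb E_{-1}=\mathbb E$. Inputs $j-1$ and $j$ are within distance $2^jb$, and $2^j\epsilon\le2$.

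Let $\mathcal E_0$ be the sure event, and let $\mathcal E_j=\{\|\Delta_{0:s}\|>2^{j-1}b\}$ for $j\ge1$. Outside $\mathcal E_j$, inputs $j-1$ and $j$ agree through time $s$, so the two laws of $y_{0:s}$ agree there. Applying (9) to $f1_{\mathcal E_j}$ gives
$$|\mathbb E_jf-\mathbb E_{j-1}f|\le C2^j\big(\epsilon\,\mathbb E_{j-1}[|f|1_{\mathcal E_j}]+\delta\sup|f|\big).$$
By (9) again,
$$\mathbb E_{j-1}[|f|1_{\mathcal E_j}]\le C\,\mathbb E[|f|1_{\mathcal E_j}]+C(\delta/\epsilon)\sup|f|.$$
Sum over $j$, using $\sum_j2^j1_{\mathcal E_j}\le1+4\|\Delta_{0:s}\|/b$ and $\sum_j2^j\le4/\epsilon$. ∎

### C. Proof of Lemma 3

Stability gives $\|\mathrm{Cov}(\xi)\|\le C$. Thus $Z$ has bounded variance, and it suffices to treat its normalization to unit variance. We may also assume $g\ge0$.

Write $\xi=\xi^\perp+Z\eta$, with $\xi^\perp$ independent of $Z$. Since $\eta\eta^\top\preceq\mathrm{Cov}(\xi)$, we have $\|\eta\|\le C$. Given $(\xi^\perp,\varrho)$, the values $Z=z$ and $Z=0$ produce causal inputs within distance $C|z|$. For $\chi(z)=\mathbb E[g\mid Z=z]$, inequality (9) gives
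$$|\chi(z)-\chi(0)|\le Ce^{C|z|}\big(\epsilon\min\{\chi(z),\chi(0)\}+\delta\sup g\big).$$
Integrating over $|z|\le1$ gives $\chi(0)\le C(\mathbb Eg+\delta\sup g)$. Consequently,
$$\mathbb E\big[|\chi(Z)-\chi(0)|\,|Z|\big]\le C(\epsilon\,\mathbb Eg+\delta\sup g).$$
Both claims follow, because $\mathbb EZ=0$ and $\mathbb E|Z|\le1$. ∎

### D. Proof of Thm. 1

We may assume that $\epsilon$ and $1/\sigma$ are smaller than a constant, since otherwise the bounds on $u$ already give (a) and (b). For $\beta\le\beta_0$, to be chosen, set
$$d=u-u^\star,\qquad\gamma_t=e^{-\beta(T-t)},\qquad \mathcal D^2=\mathbb E\|\gamma d\|^2,\qquad e_s=\sum_{t\le s}\rho^{s-t}|d_t|.$$
Let $d^i$ denote $d$ with the other agents' coordinates set to zero.

For any $h$ with $|h_t|\le\gamma_t^2|d_t|$, and $\Delta=Gh$, we have
$$\sum_s\gamma_s^2e_s^2\le C\|\gamma d\|^2,\qquad \sum_s\gamma_s^{-2}\|\Delta_{0:s}\|^2\le\frac C\beta\|\gamma d\|^2. \tag{10}$$
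The first bound is Young's convolution inequality, since $\rho e^{\beta_0}<1$. The second follows by summing
$$\gamma_s^{-2}\|\Delta_{0:s}\|^2\le C\sum_{t<s}e^{-2\beta(s-t)}|\gamma_td_t|^2 .$$

**Part (a).** Let Agent $i$ add $h=-\tau\gamma^2d^i$ to its control, where $\tau\in(0,1]$. This is a valid strategy, because it takes a convex combination of $u^i_t$ and $u_t^{\star i}$. We regard $u$ and $h$ as fixed functions of $(y,\varrho)$, and write $\mathbb E'$ for expectation under the deviation.

Let $f_s=c_s^i(u+h,\xi)-c_s^i(u^\star,\xi)$. Since $u^\star$ is bounded by Lemma 1(d),
$$|f_s|\le C(1+|\xi_{s+1}|+e_s)\,e_s. \tag{11}$$
The deviation does not change the law of $\xi$, and $\langle h,\nabla J^i(u)\rangle=\langle h,Md\rangle$. The equilibrium inequality and (1) therefore give
$$0\le\mathbb E\langle h,Md+K^i\xi\rangle+C\tau^2\mathcal D^2+\sum_s(\mathbb E'f_s-\mathbb Ef_s). \tag{12}$$

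Take $\beta=\Lambda\epsilon^2$, where $\Lambda$ is a large constant. Boundedness gives $e_s\le C$ and $\|\Delta\|\le C/\sqrt\beta\le b/\epsilon$. Given $(\xi,\varrho)$, the mechanism's causal input changes from $Gu+\xi$ to $Gu+\xi+\Delta$. Apply Lemma 2 conditionally. Then apply the second bound of Lemma 3 to $g=e_s(1+\|\Delta_{0:s}\|)$ and each coordinate of $\xi_{s+1}$. This gives
$$|\mathbb E'f_s-\mathbb Ef_s|\le C\epsilon\,\mathbb E\big[e_s(1+\|\Delta_{0:s}\|)\big]+C\delta/\epsilon .$$
By (10) and Cauchy–Schwarz,
$$\sum_s\mathbb E[e_s\|\Delta_{0:s}\|]\le C\beta^{-1/2}\mathcal D^2,\qquad \sum_s\mathbb Ee_s\le C\sum_t\mathbb E|d_t|\le C\sqrt T\,e^{\beta T}\mathcal D.$$
The first bound of Lemma 3 gives $|\mathbb E\langle h,K^i\xi\rangle|\le C\epsilon\sum_t\mathbb E|d_t|+CT\delta$.

Summing (12) over $i$ and using Lemma 1(a), we obtain
$$\tfrac{\alpha\tau}2\mathcal D^2\le C(\tau^2+\Lambda^{-1/2})\mathcal D^2+C\epsilon\sqrt T\,e^{\beta T}\mathcal D+CT\delta/\epsilon,$$
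with $C$ independent of $\tau$ and $\Lambda$. Choose $\tau$ small and then $\Lambda$ large to absorb the first term on the right. Then $\mathcal D^2\le CT(\epsilon^2e^{2\beta T}+\delta/\epsilon)$. Part (a) follows from $\mathbb E\|d\|^2\le e^{2\beta T}\mathcal D^2$.

**Part (b).** First consider a bounded feasible deviation $\tau h$. Given $(\xi,\varrho)$, the new law of $y_{0:s}$ has density
$$\exp\Big(\tau W_s-\frac{\tau^2}{2\sigma^2}\|\Delta_{0:s}\|^2\Big),\qquad W_s=\sigma^{-2}\sum_{t\le s}\langle\Delta_t,v_t\rangle,$$
with respect to the old law. Since $\Delta$ is bounded and predictable, this density is differentiable in $L^2$ at $\tau=0$, and $\|W_s\|_2^2=\sigma^{-2}\mathbb E\|\Delta_{0:s}\|^2$.

Now let $f_s=c_s^i(u,\xi)-c_s^i(u^\star,\xi)$, which satisfies (11) and lies in $L^2$. Differentiating the equilibrium inequality gives
$$0\le\mathbb E\langle h,Md+K^i\xi\rangle+\sum_s\mathbb E[f_sW_s]. \tag{13}$$
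The right side is continuous in $h\in L^2$. By truncation, (13) holds for $h=-\gamma^2d^i$.

The pair $(y,\varrho)$ is a function of $(\xi+v,\varrho)$. For $Z=\langle\theta,\xi\rangle$ with $\|\theta\|\le1$, the Gaussian variable $\hat Z=\mathbb E[Z\mid\xi+v]$ has variance at most $C\sigma^{-2}$. The residual $Z-\hat Z$ is independent of $(\xi+v,\varrho)$. Thus, for $g=g(y,\varrho)$,
$$|\mathbb E[gZ]|\le C\|g\|_2/\sigma,\qquad \|gZ\|_2\le C\|g\|_2+C\|g\|_4/\sigma. \tag{14}$$
Split each $d_t$ according to whether $|u_t|\le U$. The moment hypothesis then gives $\|e_s\|_4\le C$ and $\|e_s^2\|_2\le C\|e_s\|_2+C/\sigma$. By (11) and (14), $\|f_s\|_2\le C\|e_s\|_2+C/\sigma$.

Sum (13) over $i$, and use Lemma 1(a), (10) and (14):
$$\tfrac\alpha2\mathcal D^2\le C\frac{\sqrt T}\sigma\mathcal D+\frac C{\sigma\sqrt\beta}\Big(\mathcal D+\frac{\sqrt T}\sigma\Big)\mathcal D. \tag{15}$$
Taking $\beta=\Lambda/\sigma^2$ with $\Lambda$ large gives $\mathcal D\le C\sqrt T/\sigma$, which proves (b).

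**Part (c).** Here $\xi=0$ and $e_s\le C$, so both terms containing $\sqrt T/\sigma$ are absent from (15). The same choice of $\beta$ gives $\mathcal D=0$. ∎

### E. Proof of Lemma 4

A randomized deviation is a mixture of deterministic ones. Let Agent $i$ therefore add an arbitrary adapted $h$, and write $V(h)$ for its expected cost. Until $\omega$ is announced, the state agrees with that on the branch $+$. Hence, given $\xi$, the probability of $\omega$ is $p_\omega$ evaluated at $Gu(+)+\xi+\Delta$, where $\Delta=Gh(+)$.

Set $F=J^i(u)+\langle h,Md\rangle$. Assumption 1 gives $J^i(u+h)\ge F+\frac\alpha2\|h\|^2$. By (1), (5) and $p_\omega\ge\bar p_\omega/2$,
$$V(h)\ge\bar{\mathbb E}F+\sum_\ell q_\ell\Big(\mathbb E[\phi_\ell]\,D_\ell F+\big\langle D_\ell(u+h),K^i\mathbb E[\phi_\ell\xi]\big\rangle\Big)+\frac\alpha4\bar{\mathbb E}\|h\|^2, \tag{16}$$
with equality at $h=0$. Symmetry and Gaussian integration by parts give
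$$\mathbb E\phi_\ell=\frac1{8N}\sum_j\sin\big(8N\psi^j_\ell(\Delta)\big),\qquad \mathbb E[\phi_\ell\xi]=\sum_j\cos\big(8N\psi_\ell^j(\Delta)\big)\,\mathbb E[\xi\psi_\ell^j(\xi)].$$

Let $m_\ell=\max_{\omega\in\Omega_\ell}\|h(\omega)\|$ and $\theta_\ell=\kappa_\ell m_\ell$. The quantity $\psi^j_\ell(\Delta)$ involves only controls before $t_{\ell+1}$, so it is $O(\theta_\ell)$. Also $\|\mathbb E[\xi\psi^j_\ell(\xi)]\|\le C\kappa_\ell$. Therefore, for $h$ of any size,
$$|\mathbb E\phi_\ell|\le C\theta_\ell,\qquad|\mathbb E\phi_\ell-\psi_\ell(\Delta)|\le C\theta_\ell^2,\qquad\|\mathbb E[\phi_\ell\xi]-\zeta_\ell\|\le C\kappa_\ell\min\{\theta_\ell,\theta_\ell^2\}.$$

For $\omega,\omega'\in\Omega_\ell$, the values of $\langle h,Md\rangle$ differ by
$$\langle h(\omega)-h(\omega'),Md(\omega)\rangle+\langle h(\omega'),M(d(\omega)-d(\omega'))\rangle.$$
Both differences of sequences vanish before $t_{\ell+1}$. The decay of the blocks (8) then gives $|D_\ell\langle h,Md\rangle|\le Cn_\ell m_\ell$. We also have $\|D_\ell u\|\le2n_\ell$.

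Since $\psi_\ell(\Delta)=\sum_{t\in I_\ell}\lambda_\ell^\top Bh_t(+)$, the part of (16) that is linear in $h$ is the left side of (6), and so vanishes. The remaining terms give
$$V(h)-V(0)\ge\frac\alpha4\bar{\mathbb E}\|h\|^2-C\sum_\ell q_\ell m_\ell^2\big(\kappa_\ell^2|s^i_\ell|+\kappa_\ell n_\ell+\kappa_\ell^3n_\ell+\kappa_\ell^2\big).$$
Each outcome lies in at most two sets $\Omega_\ell$, so $\sum_\ell q_\ell m_\ell^2\le4\bar{\mathbb E}\|h\|^2$. For small $c_1$, condition (7) gives $V(h)\ge V(0)$.

Finally, $V(0)=\bar{\mathbb E}J^i(u)+O(\sum_\ell q_\ell\kappa_\ell n_\ell)$, and the error is $O(1)$ by (7). Summation by parts gives $\bar{\mathbb E}J^i(u)=J^i(u(1))+\sum_{\ell\le k}q_\ell s_\ell^i$. ∎

### F. Proof of Lemma 5

Fix $\nu$ from Assumption 2(ii). By Assumption 2(iii), choose $z$ with $z^\top\Psi^iz\ne0$ for all $i$ and $|\Sigma_w^{-1}z|=1$. Let $C_1$ bound $|\langle\nabla_{u_{T-1}}J^i(u),Lz\rangle|$ over all $i$, all $T$, and all $u$ with $\max_t|u_t-u_t^\star|\le1$. It is finite by Lemma 1(d) and (8).

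We use a small constant $a$ and a large constant $\Lambda$. In this proof, constants written $C$ or $O(\cdot)$ do not depend on either. Once they are fixed, we take $\epsilon_0$ small enough that $\kappa\le a$.

**Step 1: Blocks.** Set $S_\ell=aT2^{-\ell}$, and let $k$ be the largest index with $S_k\ge\Lambda\kappa^2$. Then $S_k<2\Lambda\kappa^2$ and $2\le k\le\log_2(T/\kappa^2)$. Put $T_*=\lceil\Lambda^3\kappa^{-2}\rceil$.

If $T$ exceeds a sufficiently large multiple of $\epsilon^{-2}\log(1/\epsilon)$, then $kT_*\le T/2-1$. We can therefore choose block lengths $T_\ell\ge\max\{T_*,T2^{-\ell-1}\}$ that sum to $T-1$. Define the effort levels $a_\ell=S_\ell/T_\ell$, which are at most $2a$.

**Step 2: A map on stakes.** Let $\mathcal B$ be the compact convex set of arrays $s$ satisfying
$$\frac{s_\ell^i}{S_{\ell+1}\langle\bar g^i,\nu\rangle}\in\big[\tfrac12,\tfrac32\big]\ \ (\ell<k),\qquad\frac{s_k^i}{\kappa^2z^\top\Psi^iz}\in\big[\tfrac12,\tfrac32\big],\qquad|s^i_{k+1}|\le C_1\kappa .$$
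Given $s\in\mathcal B$, set $\lambda_{k+1}=\kappa\Sigma_w^{-1}z$. For $\ell\le k$, let $\lambda_\ell$ be the least-norm solution of
$$s_\ell^i\,B^{i\top}\lambda_\ell=-4a_\ell(\bar M\nu)^i,\qquad i=1,\dots,N. \tag{17}$$
It exists because $B$ has full column rank, and it satisfies
$$|\lambda_\ell|\le C/T_\ell\ \ (\ell<k),\qquad|\lambda_k|\le C\Lambda/T_k. \tag{18}$$
In particular, for $\ell\le k$ and large $\Lambda$, we have $|\lambda_\ell|\le C\kappa^2/\Lambda$ and $\kappa_\ell\le C\kappa/\sqrt\Lambda\le\kappa$. Also $\kappa_{k+1}=\kappa$.

With $s$ and $\lambda$ fixed, (6) has a unique adapted solution $d$, by Lemma 1(b). Define $\mathcal T(s)^i_\ell=D_\ell J^i(u^\star+d)$. This map is continuous. Steps 3 and 4 show that it sends $\mathcal B$ into itself.

**Step 3: Estimating the solution.** Write $d=d^{\rm e}+d^{\rm s}+r$. The effort part is
$$d^{\rm e}(\omega)=\sum_{\ell\le k}1\{\omega\ge\ell\}\,a_\ell\,\nu1_{I_\ell}.$$
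The signal part $d^{\rm s}$ vanishes except that $d^{\rm s}_{T-1}(\pm)=\pm\kappa Lz$. We substitute these into (6) and treat its terms in four groups.

- By Lemma 1(c), $M(\nu1_{I_\ell})$ equals $\bar M\nu1_{I_\ell}$ up to errors that decay from the endpoints of $I_\ell$. The event $\{\omega\ge\ell\}$ has $\bar p$-probability $4q_\ell$. By (17), the main term therefore cancels the term containing $s_\ell^i$, for each $\ell\le k$.
- We have $(K^i\zeta_{k+1})_{T-1}=2\kappa B^\top Q^iAz$ and $\Phi L=-HA$. Thus $\bar{\mathbb E}\langle h,Md^{\rm s}\rangle$ cancels the term containing $\zeta_{k+1}$ exactly.
- For $\ell\le k$, the sequence $D_\ell h$ vanishes before $t_{\ell+1}$. Since $\psi_\ell(\xi)=\sum_{t\in I_\ell}\lambda_\ell^\top w_t$, we have $|(K^i\zeta_\ell)_t|\le C|\lambda_\ell|\rho^{t-t_{\ell+1}}$ for $t\ge t_{\ell+1}$.
- The term containing $s^i_{k+1}$ acts only at time $T-2$, with a coefficient of size $O(q_k\kappa^2)$.

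Put $\mu_\ell=\min\{a,S_\ell/\Lambda\}$. Steps 1 and 2 give $a_\ell+|\lambda_\ell|+\kappa^2\le C\mu_\ell$ for $\ell\le k$. Hence $r$ solves the equation of Lemma 1(b) under $\bar p$, with
$$|f_t(\omega)|\le C\sum_{\ell\le k}1\{\omega\ge\ell\}\,\mu_\ell\big(\rho^{|t-t_\ell|}+\rho^{|t-t_{\ell+1}|}\big).$$
That lemma gives
$$\|r_t\|_2\le C\sum_{\ell\le k}2^{-\ell}\mu_\ell\big(e^{-\beta_0|t-t_\ell|}+e^{-\beta_0|t-t_{\ell+1}|}\big).$$
The numbers $2^{-\ell}\mu_\ell$ decrease by a factor between $2$ and $4$ at each step, and $e^{-\beta_0T_*}\le1/8$ for large $\Lambda$. Summing geometric series gives $\sum_{t\ge t_\ell}\|r_t\|_2\le C2^{-\ell}\mu_\ell$. Dividing by $\sqrt{\bar p_\omega}$, we obtain, for $\ell\le k$,
$$\sum_{t\ge t_\ell}|r_t(\omega)|\le C\mu_\ell\qquad\text{if }\omega\le\ell\text{ or }\omega\in\Omega_\ell. \tag{19}$$
For $t\in I_\ell$, adaptedness gives $r_t(\omega)=r_t(\min\{\omega,\ell\})$. Time $T-1$ is covered by (19) with $\ell=k$. Thus $|d_t(\omega)|\le Ca\le1$ for all $t$ and $\omega$.

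**Step 4: Estimating the stakes.** The difference of a quadratic function between two points equals its gradient at the midpoint applied to their difference. For $\ell<k$, (19) gives
$$D_\ell u=a_{\ell+1}\nu1_{I_{\ell+1}}+D_\ell r,\qquad\sum_t|D_\ell r_t|\le CS_{\ell+1}/\Lambda.$$
At each time, the midpoint gradient differs from $\nabla J^i(u^\star)$ by $O(a)$. Lemma 1(d) and $a_{\ell+1}\le S_{\ell+1}/\Lambda$ then yield
$$D_\ell J^i(u)=S_{\ell+1}\big(\langle\bar g^i,\nu\rangle+O(a+1/\Lambda)\big). \tag{20}$$
The same argument gives
$$J^i(u(1))-J^i(u^\star)=S_1\big(\langle\bar g^i,\nu\rangle+O(a+1/\Lambda)\big). \tag{21}$$

It remains to treat the last two tests. The outcome is known at time $T-1$, so $(Mr(\omega))_{T-1}=f_{T-1}(\omega)$ for each $\omega$. The sequences $r(k),r(+),r(-)$ agree before that time. For $\omega,\omega'\in\Omega_k$, it follows that
$$2\Phi\big(r_{T-1}(\omega)-r_{T-1}(\omega')\big)=f_{T-1}(\omega)-f_{T-1}(\omega').$$
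Only the terms containing $\zeta_{k-1}$ and $\zeta_k$ contribute to the right side, and they treat the two signs identically. Hence $r(+)=r(-)$, and
$$|r_{T-1}(\pm)-r_{T-1}(k)|\le C(|\lambda_{k-1}|+|\lambda_k|)\le C\kappa^2/\Lambda .$$
The last diagonal block of $M^i$ is $2(R^i+B^\top Q^iB)$. Expanding $J^i$ about the midpoint of $u(+)$ and $u(-)$ therefore gives
$$D_kJ^i(u)=\kappa^2\big(z^\top\Psi^iz+O(1/\Lambda)\big),\qquad|D_{k+1}J^i(u)|\le C_1\kappa. \tag{22}$$

For small $a$ and large $\Lambda$, (20) and (22) show that $\mathcal T(\mathcal B)\subseteq\mathcal B$. Brouwer's theorem provides a fixed point. At that point, (6) holds with the true stakes.

**Step 5: Condition (7) and the gain.** For $\ell<k$, (18) and (19) give $\kappa_\ell^2\le C/T_\ell$ and
$$n_\ell\le C\big(a_{\ell+1}\sqrt{T_{\ell+1}}+1\big)\le C\big(\sqrt{aS_\ell}+1\big).$$
Therefore
$$\kappa_\ell^2|s^i_\ell|+\kappa_\ell(n_\ell+1)\le C\big(a_\ell+\sqrt{aa_\ell}+\kappa\big)\le Ca .$$
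For $\ell\in\{k,k+1\}$, the same bound holds because $|s^i_\ell|,n_\ell\le C$ and $\kappa_\ell\le a$. Thus (7) holds for small $a$.

Finally, $s_\ell^i<0$ for $\ell<k$, and $|s^i_k|\le C$. By (21),
$$J^i(u(1))+\sum_{\ell\le k}q_\ell s_\ell^i\le J^i(u^\star)+\frac{aT}4\langle\bar g^i,\nu\rangle+C .$$
Since $\langle\bar g^i,\nu\rangle<0$ for every $i$, the claim follows once $\epsilon_0$ is small enough. ∎
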